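\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opn}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\title{The Query Complexity of Covariance Adaptation Is a Staircase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolution strategies adapt a covariance matrix from function values alone. The mirror natural evolution strategy (\texttt{MiNES}) of Ye (2023) does so by minimizing an entropy-regularized Gaussian smoothing $Q_\alpha$ of the objective. Its $\widetilde O(1/k)$ covariance rate was argued to be tight for that update. We determine how fast \emph{any} adaptive randomized algorithm can find the covariance that minimizes $Q_\alpha$ from $N$ exact function values in dimension $d$. Let $\rho$ be the sampling radius divided by the length scale on which the Hessian varies, and suppose that $\rho$ is below a universal constant. If the objective has $r\ge3$ bounded derivatives and $N$ lies between $\binom dm$ and $\binom d{m+1}$, away from the endpoints, then the minimax squared error is of order
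\[
\frac{\rho^{2s}d^3}{m^{s+2}N},\qquad s=\min\{2m,r\}-2 .
\]
The bounds match up to constants for each fixed $m$, and up to a factor $\log m$ for budgets as large as $e^{cd}$. With a Lipschitz Hessian, the rate $1/N$ can therefore be improved by about $(\log N/\log d)^3$ and no more. For infinitely smooth objectives, the error falls by a factor $\rho^4$ at each of the sharp thresholds $N\sim\binom d3,\binom d4,\dots$, and the rate $1/N$ is optimal between them.
\end{abstract}

\section{Introduction}

Zeroth-order methods are used when only the values of an objective can be observed, as in policy search \citep{salimans}. Most of their theory concerns methods that estimate a gradient along random directions \citep{nesterov}. Evolution strategies such as \texttt{CMA-ES} \citep{hansen} and \texttt{NES} \citep{wierstra} also adapt the covariance of these directions. This step matters in practice and is much less understood.

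\citet{ye} gave covariance adaptation an objective of its own, a regularized Gaussian smoothing $Q_\alpha(\mu,\Sigma)$ whose optimal $\Sigma$ is close to the inverse Hessian when $\alpha$ is small. The algorithm \texttt{MiNES} minimizes $Q_\alpha$ by stochastic mirror descent. After $k$ iterations, its inverse covariance approximates the Hessian with squared error $\widetilde O(1/k)$, up to a bias that depends on $\alpha$. In terms of the dimension $d$ and the number $N$ of queries, the leading term is of order $d^4/N$. That paper argues that the rate is tight, because the variance of its stochastic gradient does not vanish.

Could a different algorithm do better? The variance argument concerns one estimator. It cannot extend to all algorithms if the target is the Hessian at the minimizer, which finite differences find much faster. The covariance that minimizes $Q_\alpha$ is a harder target, since it depends on the objective throughout the sampled region. We determine its minimax rate in the regime of small $\alpha$ for which \texttt{MiNES} was designed. Our contributions are the following.
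\begin{enumerate}
\item We prove a lower bound for all adaptive randomized algorithms with exact function values. It rests on one rank inequality, which gives both the factor $1/N$ and the budgets at which the bound stops holding.
\item We give a matching algorithm. For $\sigma$-strongly convex functions with $\gamma$-Lipschitz Hessian, the minimax squared relative error is
\[
\frac{\alpha^2\gamma^2}{\sigma^3}\cdot\frac{d^4}{N}\cdot\Big(\frac{\log d}{\log N}\Big)^3
\qquad\text{for } Cd^2\le N\le e^{\sqrt d},
\]
up to a factor $O(\log(2\log N/\log d))$. It does not depend on the condition number. We also show that the worst-case distance from the optimal covariance to the inverse Hessian grows like $\alpha d$, where \citet[Theorem 4]{ye} has the bound $\alpha d^{5/2}$.
\item For smoother functions we show that the minimax error is a staircase. It decays like $1/N$ on each step, and the drops occur at $N=(1+o(1))\binom dm$, with exactly this leading constant.
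\end{enumerate}

\paragraph{More Related Literature.}
Minimizing $Q_\alpha$ is Gaussian variational inference for the density proportional to $e^{-f/\alpha^2}$. The recent paper \citep{es26} uses this link to prove rates for covariance-adapting evolution strategies. For condition number $\kappa$, the bounds of \citet{diao} and \citet{kim} have leading term $d\kappa/\epsilon$ Hessian evaluations for squared Wasserstein error $\epsilon$, suitably normalized. With finite differences this is $d^3\kappa/\epsilon$ function values. On the negative side, \citet{domke} shows that variance bounds for the usual gradient estimators cannot be improved. \citet{park} show that, under strong convexity and smoothness alone, no algorithm with pointwise access avoids a nearly linear dependence on $\kappa$. We work at low temperature, where $\kappa$ drops out and higher derivatives decide the rate. \citet{katsevich} study how accurate the exact variational solution is at low temperature, whereas we study the cost of finding it.

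For fixed $d$ and $N\to\infty$, randomized integration of $C^r$ functions has squared error of order $N^{-1-2r/d}$ \citep{bakhvalov}, with constants that depend on $d$. Our budgets lie below that regime. The trace--rank inequality in our lower bound is a vector-valued form of the Schur product technique of \citet{vybiral} and \citet{hinrichs}. The thresholds come from a quantitative form of the classical dimension count for cubature formulas \citep{stroud}. A staircase with steps near $d^m$ is known for kernel regression on random designs \citep{ghorbani}. There each step removes one polynomial degree. Here each step removes two, and the bound covers all adaptive designs.

\noindent\textbf{Organization.}
Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:hard} constructs the hard functions and states the lower bound. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:conv} gives its rate and the main theorem. Section~\ref{sec:end} concludes. The longer proofs are in the appendix.

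\section{Background and Preliminaries}\label{sec:pre}

\subsection{The Regularized Objective}

Throughout, $u\sim N(0,I_d)$. For $\alpha>0$, the objective of \citet{ye} is
\[
Q_\alpha(\mu,\Sigma)=\EE f(\mu+\alpha\Sigma^{1/2}u)-\frac{\alpha^2}{2}\log\det\Sigma .
\]
If $\sigma I\preceq\nabla^2f\preceq LI$, then $Q_\alpha$ is strictly convex and coercive in $(\mu,\Sigma^{1/2})$. Its minimizer $(\hat\mu,\hat\Sigma)$ is thus the unique solution of the stationarity equations \citep{opper}
\begin{equation}\label{eq:stat}
\EE\nabla f(\mu+\alpha\Sigma^{1/2}u)=0,\qquad \EE\nabla^2 f(\mu+\alpha\Sigma^{1/2}u)=\Sigma^{-1}.
\end{equation}
These are also the equations under which the expected update directions of \texttt{MiNES} vanish. They imply $\sigma I\preceq\hat\Sigma^{-1}\preceq LI$. The spectral constraint of \texttt{MiNES} is therefore inactive whenever it contains this range, and we omit it.

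\subsection{Notions}

\paragraph{Norms.}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm of a vector, matrix, tensor, or pair of these. For a symmetric tensor, $\opn{A}=\sup_{\norm v=1}|A[v,\dots,v]|$. By Banach's theorem this equals the multilinear operator norm.

\paragraph{Function class.}
Let $3\le r\le\infty$, $\gamma>0$ and $L\ge3\sigma>0$. The class $\cF_r$ consists of the functions $f:\RR^d\to\RR$, with minimizer $\mu^*$, such that
\[
\sigma I\preceq\nabla^2f\preceq LI,\qquad
\opn{\nabla^if}\le\sigma(\gamma/\sigma)^{i-2}\ \ (3\le i\le r),\qquad
\norm{\mu^*}\le\alpha\sqrt{d/\sigma}.
\]
For finite $r$, the bound for $i=r$ means that $\nabla^{r-1}f$ is Lipschitz with this constant. The last condition puts the starting point $0$ within one sampling radius of $\mu^*$, so the cost of reaching the local region is not counted. Apart from it, $\cF_3$ is the class of \citet{ye}, with the Hessian $\gamma$-Lipschitz in spectral norm. We set
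\[
\beta=\frac{\alpha\gamma}{\sigma^{3/2}},\qquad \rho=\beta\sqrt d .
\]
Thus $\rho$ is the sampling radius $\alpha\sqrt{d/\sigma}$ divided by the length $\sigma/\gamma$. We always assume $\rho\le\rho_0$, where $\rho_0$ is the universal constant of Lemma~\ref{lem:contract}.

\paragraph{Minimax risk.}
An algorithm knows $\alpha$ and the parameters of the class. It queries at most $N$ exact values of $f$, adaptively and with randomness, and outputs $\Sigma\succ0$. Its rules are measurable and defined for all answer sequences. Computation is unrestricted. We define
\[
\err(\Sigma)=\big\|\hat\Sigma^{1/2}\Sigma^{-1}\hat\Sigma^{1/2}-I\big\|^2,\qquad
\cR_N=\inf_{\text{algorithms}}\ \sup_{f\in\cF_r}\EE\,\err(\Sigma).
\]

\paragraph{Constants.}
We fix $\eta\in(0,1)$ and an integer $m$ with $2\le m\le d/200$, and put
\[
s=\min\{2m,r\}-2 .
\]
The letters $c,C$ denote positive constants that depend only on $s$ and $\eta$ and may change between occurrences. We assume $d\ge C$.

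\subsection{A Fixed Point Form}

Given a center $x_1$ and a matrix $H\succ0$, write
\begin{equation}\label{eq:h}
h(y)=\alpha^{-2}f(x_1+\alpha H^{-1/2}y)=\tfrac12\norm y^2+g(y).
\end{equation}
In the coordinates $y$, the search distribution has precision matrix $P=H^{-1/2}\Sigma^{-1}H^{-1/2}$. We again call its mean $\mu$. Then Eqn.~\eqref{eq:stat} says that $\theta=(\mu,P)$ is a fixed point of
\[
T(\theta)=\big(T_\mu(\theta),T_P(\theta)\big)
=\Big(\mu-\EE\nabla h(\mu+P^{-1/2}u),\ \ \EE\nabla^2h(\mu+P^{-1/2}u)\Big).
\]
Denote this fixed point by $\hat\theta$ and its matrix part by $\hat P$. We call $h$ \emph{$\delta$-normal} if
\[
\norm{\nabla g(0)}\le3\delta\sqrt d,\qquad \opn{\nabla^2g(y)}\le\delta\big(1+\norm y/\sqrt d\big)\quad\text{for all }y .
\]
Let $\cD=\{(\mu,P):\norm\mu\le\sqrt d,\ \tfrac12I\preceq P\preceq2I\}$.

\begin{lemma}\label{lem:contract}
There are universal constants $K\ge2$ and $\rho_0=1/(4K)$ with the following property. If $h$ is $\delta$-normal and $\delta\le\rho_0$, then $T$ maps $\cD$ into itself and is $K\delta$-Lipschitz on $\cD$. Moreover $\hat\theta\in\cD$, $\|\hat P-I\|_{\mathrm{op}}\le3\delta$, and for every $\Sigma\succ0$,
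\begin{equation}\label{eq:loss}
\tfrac14\|P-\hat P\|^2\le\err(\Sigma)\le4\|P-\hat P\|^2 .
\end{equation}
If in addition $\opn{\nabla^3h}\le\beta$ and $\opn{\nabla^4h}\le\beta^2$, then on $\cD$
\begin{equation}\label{eq:rho2}
\norm{T_P(\mu,P)-T_P(\mu',P')}\le\rho\norm{\mu-\mu'}+2\rho^2\norm{P-P'} .
\end{equation}
\end{lemma}

\section{Hard Objective Functions}\label{sec:hard}

Let $N\ge d^2$, let $\ell\ge3$ be an integer, and put $p=2\ell-2$. Let $B$ and $G$ be independent tensors of orders $2$ and $p$ with independent standard normal entries. On the unit sphere define
\begin{equation}\label{eq:q}
q(z)=\frac d{\sqrt N}\ip{B,z^{\otimes2}}+\ip{G,z^{\otimes p}} .
\end{equation}
For a radial weight $w\ge0$ to be chosen, the hard function is
\begin{equation}\label{eq:hardf}
g(y)=w(\norm y)\,q(y/\norm y),\qquad
f(x)=\sigma\norm x^2+\alpha^2g\big(\sqrt{2\sigma}\,x/\alpha\big),
\end{equation}
with $g(0)=0$. This is Eqn.~\eqref{eq:h} with $x_1=0$ and $H=2\sigma I$. One query to $f$ is determined by one value of $q$.

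\paragraph{Intuition Behind the Construction.}
Let $z$ be uniform on the sphere and $\psi(z)=(z_az_b)_{a\ne b}$. To first order, the off-diagonal part of $\hat P$ is a known multiple of
\[
X=\EE_z\big[q(z)\psi(z)\big].
\]
The first term of $q$ is a quadratic signal. The second has high degree and acts like observation noise, although every answer is exact. An algorithm may try to cancel this noise with antithetic pairs, finite differences or cubature rules. Under the Gaussian prior, every such attempt amounts to approximating a fixed moment matrix by a matrix of rank at most $N$. The next lemma bounds how well this can be done. It uses the moments
\begin{equation}\label{eq:M}
M_j=\EE z_1^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}\le\Big(\frac{2j}d\Big)^j .
\end{equation}

\begin{lemma}\label{lem:rank}
Suppose that a deterministic algorithm adaptively observes $N$ values of $q$. Given the answers, $X$ is Gaussian, and its covariance $\Gamma$ satisfies
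\begin{enumerate}
\item[(a)] $\tr\Gamma\ge1/(32N)$ if $NM_\ell\le1/16$;
\item[(b)] $\tr\Gamma\ge\big(\binom d\ell-N\big)(d+2\ell)^{-2\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_N$ be the query points. Each answer is a linear functional of the standard Gaussian vector $(B,G)$, and the functional is determined by the earlier answers. By induction, the conditional law of $(B,G)$ is Gaussian, with covariance equal to the projection orthogonal to these functionals (see also \citealp{tww}). Since $X$ is linear in $(B,G)$, there are vectors $\omega_1,\dots,\omega_N\in\RR^{d(d-1)}$ such that
\[
\tr\Gamma=\norm{E_p}^2+\frac{d^2}N\norm{E_2}^2,\qquad
E_j=\EE_z\big[\psi(z)\otimes z^{\otimes j}\big]-\sum_{i=1}^N\omega_i\otimes z_i^{\otimes j}.
\]
Put $\phi(z)=\psi(z)\otimes z^{\otimes(\ell-2)}$ and define the square matrices
\[
A=\EE_z\big[\phi(z)\phi(z)^\top\big],\qquad
W=\sum_{i=1}^N\big(\omega_i\otimes z_i^{\otimes(\ell-2)}\big)\phi(z_i)^\top .
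\]
The rank of $W$ is at most $N$. The entries of $A-W$ occupy distinct positions of $E_p$. Since $\norm{z_i}=1$, the number $\tr(A-W)=\EE\norm{\psi(z)}^2-\sum_i\ip{\omega_i,\psi(z_i)}$ is a sum of at most $d^2$ entries of $E_2$. Hence
\begin{equation}\label{eq:key}
\tr\Gamma\ge\norm{A-W}^2+\frac1N\big(\tr(A-W)\big)^2 .
\end{equation}

For (a), note that $\tr A=1-3/(d+2)\ge1/2$. Also $\norm A^2\le\|\EE z^{\otimes2\ell}\|^2=M_\ell$, and $\tr W\le\sqrt N\norm W$ by the rank bound. So
\[
\tfrac12\le\tr(A-W)+\sqrt N\norm{A-W}+\sqrt{NM_\ell}\le\sqrt{2N\tr\Gamma}+\tfrac14 .
\]

For (b), keep the $\binom d\ell$ rows and columns indexed by strictly increasing $\ell$-tuples. This submatrix of $A$ is the identity divided by $d(d+2)\cdots(d+2\ell-2)$. The same submatrix of $W$ has a kernel of dimension at least $\binom d\ell-N$. Evaluating their difference on an orthonormal basis of this kernel and using Eqn.~\eqref{eq:key} gives (b).
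\end{proof}

It remains to choose $\ell$ and $w$. Lemma~\ref{lem:sup} in the appendix, Markov's inequality and homogeneity show that, with probability at least $0.99$, the function $\bar q(y)=q(y/\norm y)$ satisfies
\begin{equation}\label{eq:event}
\opn{\nabla^i\bar q(y)}\le\Lambda\,p^{i/2}\norm y^{-i}\quad(y\ne0,\ 0\le i\le s+2),\qquad\Lambda=C\sqrt{d\log p}.
\end{equation}
Below, $\epsilon\in(0,\rho_0]$ is a small constant. The constants in Lemma~\ref{lem:weight} do not depend on it.

\subsection{High Smoothness: $r\ge2m$}

Here we use the lowest degree that a budget below $\binom d{m+1}$ cannot cancel:
\begin{equation}\label{eq:w1}
\ell=m+1,\qquad p=2m,\qquad w(t)=\frac{\epsilon}{\beta^2\Lambda}\sin^p\Big(\frac{\beta t}{2p}\Big).
\end{equation}
In the sampled region, $g$ is close to a homogeneous polynomial of degree $2m$. The sine keeps all its derivatives bounded on $\RR^d$.

\subsection{Limited Smoothness: $r<2m$}

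Here the budget suffices to cancel every Taylor term that the class provides. We place the perturbation on a shell around the typical sampling radius. Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. With a small constant $c_0$ depending only on $r=s+2$, take
\begin{equation}\label{eq:w2}
\ell=2m+2,\qquad p=4m+2,\qquad w(t)=\frac{c_0\,\epsilon\,d\,\rho^{r-2}}{p^{r/2}\Lambda}\,\chi\big(t/\sqrt d\big).
\end{equation}

\begin{lemma}\label{lem:weight}
In both cases $g$ is smooth and even, and $\nabla^2g(0)=0$. On the event \eqref{eq:event},
\begin{equation}\label{eq:gder}
\opn{\nabla^ig}\le\epsilon\,2^{-i}\beta^{i-2}\qquad(2\le i\le r),
\end{equation}
and $f\in\cF_r$. The numbers $\lambda=\EE[w(\norm u)\norm u^2]$ and $\lambda_0=\EE w(\norm u)$ satisfy
\[
d\lambda_0\le C\lambda,\qquad \lambda^2\ge\frac{c\,\epsilon^2\rho^{2s}d^3}{m^{s+2}\log m}.
\]
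\end{lemma}

Lemmas~\ref{lem:contract}, \ref{lem:rank} and \ref{lem:weight} together give the lower bound.

\begin{theorem}\label{thm:lower}
If $d^2\le N\le(1-\eta)\binom d{m+1}$, then
\[
\cR_N\ge\frac c{\log m}\cdot\frac{\rho^{2s}d^3}{m^{s+2}N}.
\]
This holds even if the algorithm is promised that $\mu^*=0$, $\nabla^2f(0)=2\sigma I$ and $\nabla^2f\preceq3\sigma I$.
\end{theorem}

\section{A Matching Algorithm}\label{sec:alg}

The algorithm iterates the map $T$ with variance-reduced estimates. We first describe it and then compare it with existing methods.

\subsection{Algorithm Description}

All derivatives used below have order at most $s+1$ and are computed by finite differences. The next derivative is bounded uniformly over the class. Hence the discretization error can be made as small as we wish by shrinking the step, at no cost in queries. We always take it small enough to be absorbed in the stated bounds.

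\paragraph{Normalization.}
We choose $x_1$ by one Newton step from the origin and let $H$ approximate $\nabla^2f(x_1)$.

\begin{lemma}\label{lem:normal}
With $O(d^2)$ queries one can find $x_1$ and $H$ such that $h$ is $\rho$-normal and $\opn{\nabla^ih}\le\beta^{i-2}$ for $3\le i\le r$.
\end{lemma}

For $\theta=(\mu,P)\in\cD$, put $F(u)=h(\mu+P^{-1/2}u)$. Then
\[
T_\mu(\theta)=\mu-P^{1/2}\,\EE\nabla F(u),\qquad T_P(\theta)=P^{1/2}\,\EE\nabla^2F(u)\,P^{1/2},
\]
and $\opn{\nabla^iF}\le2^{i/2}\beta^{i-2}$ for $3\le i\le r$. So it suffices to estimate $\EE\nabla F$ and $\EE\nabla^2F$.

\paragraph{Taylor Estimates.}
We integrate a Taylor polynomial exactly and sample the remainder. The polynomial itself is too expensive to learn. Its Gaussian average, however, involves only iterated Laplacians, and these can be read from a small stencil.

\begin{lemma}\label{lem:taylor}
Let $1\le t\le s$, $n\ge1$ and $\theta\in\cD$. There are estimates of $T_\mu(\theta)$ and $T_P(\theta)$, said to be of order $t$, with mean squared error at most $C\rho^{2t}d/n$. They use at most $Cd^2n+\binom{d+1+J}{J}$ queries, where $J=\lfloor t/2\rfloor+1$ for $T_\mu$ and $J=\lceil t/2\rceil+1$ for $T_P$.
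\end{lemma}

\begin{proof}
Let $\tilde F$ be the Taylor polynomial of $F$ at $0$ of degree $t+1$. For $j=1,2$,
\begin{equation}\label{eq:split}
\EE\nabla^jF(u)=\sum_{i\ge0:\ 2i+j\le t+1}\frac{\Delta^i\nabla^jF(0)}{2^i\,i!}+\EE\nabla^j(F-\tilde F)(u).
\end{equation}
We estimate the last term by an average over $n$ independent copies of $u$. Each entry of $\nabla^j\tilde F(u)=\sum_{i\le t+1-j}\partial_u^i\nabla^jF(0)/i!$ costs at most $C$ queries, and so does each entry of $\nabla^jF(u)$. Taylor's theorem gives
\[
\|\nabla(F-\tilde F)(u)\|\le C\beta^t\norm u^{t+1},\qquad
\|\nabla^2(F-\tilde F)(u)\|\le C\sqrt d\,\beta^t\norm u^t .
\]
Both have second moment at most $C\rho^{2t}d$.

For the sum in Eqn.~\eqref{eq:split}, take the vertices $v_0,\dots,v_d$ of a regular simplex with $\sum_av_a=0$ and $\sum_av_av_a^\top=I$. For a step $\delta>0$ let $D_aF(y)=F(y+\delta v_a)-F(y)$ and $D=\sum_aD_a$. On polynomials, $D$ equals $\frac{\delta^2}2\Delta$ plus derivatives of order at least three. By Taylor's theorem,
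\[
\delta^{-2i-2}D^iD_aD_bF(0)=2^{-i}\Delta^i\partial_{v_a}\partial_{v_b}F(0)+O(\delta),
\]
uniformly over the class. Likewise $\delta^{-2i-1}D^iD_aF(0)=2^{-i}\Delta^i\partial_{v_a}F(0)+O(\delta)$. The $v_a$ span $\RR^d$, so these numbers determine the sum. They use $F$ only at $\delta$ times a sum of at most $i+j\le J$ vertices, and there are at most $\binom{d+1+J}J$ such points.
\end{proof}

\paragraph{Least-Squares Estimates.}
When $m$ is large compared with $r$, we can afford to fit a polynomial of degree $\lfloor m/2\rfloor$ to $F$. We then sample the residual with the score function of the Gaussian.

\begin{lemma}\label{lem:ls}
Let $m>2s+4$, $n\ge1$ and $\theta\in\cD$. There is an estimate of $T(\theta)$ that uses at most $n+C\binom dm^{3/4}$ queries and has mean squared error at most $C\rho^{2s}d^3/(m^{s+2}n)$.
\end{lemma}

\paragraph{Algorithmic Summary.}
Algorithm~\ref{alg} lists the steps. There $\widetilde T$ denotes an estimate of $T$ with fresh randomness, and $\Pi$ is the Euclidean projection onto $\cD$ or onto one of its two factors.

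\begin{algorithm}[ht]
\caption{Covariance adaptation with control variates}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m$, $s$ and an integer $\tau\ge0$.
\STATE Compute $x_1$ and $H$ by Lemma~\ref{lem:normal}. Set $\theta=(\mu,P)=(0,I)$.
\FOR{$i=0,\dots,\tau$}
\STATE Set $\theta\leftarrow\Pi\widetilde T(\theta)$ with $n=2^i$, using Lemma~\ref{lem:ls} if $m>2s+4$ and Taylor estimates of order $1$ otherwise.
\ENDFOR
\IF{$m\le2s+4$}
\FOR{odd $t=1,3,\dots$ with $t\le s$}
\STATE Twice set $\mu\leftarrow\Pi\widetilde T_\mu(\mu,P)$, with order $t$ and $n=2^\tau$.
\STATE Set $P\leftarrow\Pi\widetilde T_P(\mu,P)$, with order $\min\{t+1,s\}$ and $n=2^\tau$.
\ENDFOR
\ENDIF
\STATE \textbf{Output:} $\Sigma=H^{-1/2}P^{-1}H^{-1/2}$.
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Existing Work}

The update $P\leftarrow\Pi\widetilde T_P$ is the mirror step of \texttt{MiNES} with step size one, and $\Pi$ clips eigenvalues in the same way. The difference is the estimate. The variance of the \texttt{MiNES} estimate stays positive on quadratics, while ours vanishes with $\rho$.

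Taylor control variates have been used in variational inference \citep{miller}, and growing families of control variates are studied by \citet{portier}. The stencil iterates the simplex cubature rule of degree two \citep{stroud}. The point of our arrangement is the count. The mean and covariance updates alternate so that the largest stencil is used only once, and its size agrees asymptotically with the rank in Lemma~\ref{lem:rank}(b).

\section{Convergence Analysis}\label{sec:conv}

The first loop of Algorithm~\ref{alg} reaches the sampling error of its estimates. Each full pass of the second loop then gains a factor $\rho^2$ in root mean squared error. This gives the following bound.

\begin{theorem}\label{thm:upper}
Let $N\ge\max\{Cd^2,(1+\eta)\binom dm\}$. For a suitable $\tau$, Algorithm~\ref{alg} makes at most $N$ queries, and for every $f\in\cF_r$,
\[
\EE\,\err(\Sigma)\le C\,\frac{\rho^{2s}d^3}{m^{s+2}N}.
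\]
\end{theorem}

Theorems~\ref{thm:lower} and \ref{thm:upper} combine into our main result.

\begin{theorem}\label{thm:main}
Let $3\le r\le\infty$, $L\ge3\sigma$, $\rho\le\rho_0$, $\eta\in(0,1)$, $2\le m\le d/200$ and $s=\min\{2m,r\}-2$. There are $c,C>0$, depending only on $s$ and $\eta$, such that if $d\ge C$, $N\ge Cd^2$ and
\[
(1+\eta)\binom dm\le N\le(1-\eta)\binom d{m+1},
\]
then
\[
\frac c{\log m}\cdot\frac{\rho^{2s}d^3}{m^{s+2}N}\ \le\ \cR_N\ \le\ C\,\frac{\rho^{2s}d^3}{m^{s+2}N}.
\]
\end{theorem}

For the class of \citet{ye} we have $s=1$ at every budget, so no window around the thresholds needs to be excluded.

\begin{corollary}\label{cor:three}
Let $r=3$. There are universal $c,C>0$ such that the following hold for $d\ge C$.
\begin{enumerate}
\item Let $Cd^2\le N\le e^{cd}$, and define $m\le d/2$ by $\binom dm\le N<\binom d{m+1}$. Then
\[
\frac c{\log m}\cdot\frac{\alpha^2\gamma^2d^4}{\sigma^3m^3N}\le\cR_N\le C\,\frac{\alpha^2\gamma^2d^4}{\sigma^3m^3N}.
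\]
If $N\le e^{\sqrt d}$, then $m$ is of order $\log N/\log d$.
\item The inverse Hessian at the minimizer satisfies
\[
c\,\frac{\alpha\gamma d}{\sigma^{3/2}}\le\sup_{f\in\cF_3}\big\|\hat\Sigma^{1/2}\nabla^2f(\mu^*)\hat\Sigma^{1/2}-I\big\|\le C\,\frac{\alpha\gamma d}{\sigma^{3/2}} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eta=1/2$. For the first claim, apply Theorem~\ref{thm:lower} with $m+1$ and Theorem~\ref{thm:upper} with $\max\{2,m-1\}$. The order of $m$ follows from $2^m\le(d/m)^m\le N\le d^{m+1}$.

For the second claim, take $x_1=\mu^*$ and $H=\nabla^2f(\mu^*)$. Then $h$ is $\rho$-normal, and Lemma~\ref{lem:contract} gives $\err(H^{-1})\le36\rho^2d$. For the lower bound, apply Theorem~\ref{thm:lower}, under its promise and with $m=2$ and $N=d^2$, to the algorithm that always outputs $(2\sigma)^{-1}I$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:three} says how far the covariance results of \citet{ye} can be improved. For budgets polynomial in $d$, the factor $d^4/N$ is necessary for every algorithm that minimizes $Q_\alpha$. Its coefficient can be reduced to $\alpha^2\gamma^2/\sigma^3$, with no dependence on $L$, and no further. The distance to the inverse Hessian is linear in $d$, and this holds for $\beta\lesssim d^{-1/2}$. Theorem~4 of that paper has the factor $d^{5/2}$ and needs $\beta\lesssim d^{-5/2}$.
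\end{remark}

\begin{remark}
Let $r=\infty$ and fix $m\ge3$. When $N$ grows from $(1-\eta)\binom dm$ to $(1+\eta)\binom dm$, the risk falls by a factor of order $\rho^4$. If $\rho=d^{-\nu}$ and $N=d^{\vartheta}$ with fixed $\nu>0$ and $\vartheta>2$, then
\[
\cR_N\asymp d^{\,3-\vartheta-4\nu(\lfloor\vartheta\rfloor-1)} .
\]
On each step the risk decays like $N^{-1}$, while across many steps it decays like $N^{-1-4\nu}$. For finite $r$, the last drop is at $\binom d{\lceil r/2\rceil}$.
\end{remark}

\section{Conclusion}\label{sec:end}

We determined the minimax rate for the covariance that \texttt{MiNES} is designed to find, for small $\alpha$ and every order of smoothness. The rate $1/N$ is a limit for all algorithms between consecutive binomial coefficients. Extra smoothness lowers the error only when the budget crosses one of them.

Three questions remain open. The bounds differ by a factor $\log m$, which is unbounded only for superpolynomial budgets. We do not describe the risk inside the windows $(1\pm\eta)\binom dm$ where a drop occurs. Finally, the algorithm relies on exact values, and noise in the evaluations may move the thresholds.

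\appendix

\section{Some Useful Lemmas}

\begin{lemma}[Bernstein's inequality; \citealp{boas}, Chapter 11]\label{lem:bern}
Let $\varphi$ be entire of exponential type at most $b$, with $|\varphi|\le M$ on $\RR$. Then $|\varphi^{(i)}|\le b^iM$ on $\RR$ for every $i\ge1$.
\end{lemma}

\begin{lemma}[\citealp{dolbeault}]\label{lem:dc}
There is a universal constant $C_1$ with the following property. For every subspace $V\subset L^2(N(0,I_d))$ of finite dimension, there is a randomized method that evaluates $F\in L^2$ at no more than $C_1\dim V$ points and returns $\tilde F\in V$ with
$\EE\|F-\tilde F\|_{L^2}^2\le C_1\min_{v\in V}\|F-v\|_{L^2}^2$.
\end{lemma}

\begin{lemma}\label{lem:sup}
Let $p\ge2$, let $\Phi(y)=(y/\norm y)^{\otimes p}$, and let $G$ have independent standard normal entries. For each $i\ge0$ there is a constant $C_i$, depending only on $i$, such that
\[
\EE\sup_{\norm y=1}\opn{\nabla^i\ip{G,\Phi(y)}}\le C_i\,p^{i/2}\sqrt{d\log p}.
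\]
\end{lemma}

\begin{proof}
Let $y,v$ be unit vectors and $\omega=\ip{y,v}$. For small real $a,b$ we have $\ip{\Phi(y+av),\Phi(y+bv)}=\varphi(a,b)^p$, where
\[
\varphi(a,b)=\frac{1+\omega(a+b)+ab}{\sqrt{1+2\omega a+a^2}\,\sqrt{1+2\omega b+b^2}} .
\]
This function is holomorphic and bounded for complex $|a|,|b|\le1/4$, uniformly in $\omega$. At the origin it has value $1$ and zero gradient. So $|\varphi|^p$ is bounded by a universal constant for $|a|,|b|\le1/(8\sqrt p)$. Cauchy's estimate gives
\[
\|\partial_v^i\Phi(y)\|^2=\partial_a^i\partial_b^i\,\varphi^p(0,0)\le C_ip^i .
\]
By polarization, the same bound holds for mixed derivatives in unit directions.

Consider the Gaussian process $(y,v)\mapsto p^{-i/2}\ip{G,\partial_v^i\Phi(y)}$ on the product of two unit spheres. Its standard deviation is at most $C_i$, and it is $C_i\sqrt p$-Lipschitz in $L^2$. Its covering number at scale $\delta\le C_i$ is therefore at most $(C_i'\sqrt p/\delta)^{2d}$. Dudley's entropy bound \citep[Section 8.1]{vershynin} gives the claim.
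\end{proof}

\section{Proof of Lemma~\ref{lem:contract}}

Let $\theta=(\mu,P)\in\cD$, $U=P^{-1/2}$, $x=\mu+Uu$ and $S=\EE\nabla^2g(x)$. Then $T(\theta)=(-\EE\nabla g(x),\,I+S)$ and $\EE\norm x^2\le3d$. Normality gives $\opn S\le3\delta$ and
\[
\norm{\EE\nabla g(x)}\le3\delta\sqrt d+\delta\,\EE\Big[\norm x+\frac{\norm x^2}{2\sqrt d}\Big]\le7\delta\sqrt d .
\]
Since $\delta\le1/8$, we get $T(\cD)\subset\cD$.

Let primes refer to a second point $\theta'\in\cD$, with the same $u$. The vector $Y=\nabla g(x)-\nabla g(x')$ satisfies
\[
\norm Y\le\delta\Big(1+\frac{\norm x+\norm{x'}}{\sqrt d}\Big)\norm{x-x'} .
\]
Every Gaussian vector $Z$, centered or not, satisfies
\begin{equation}\label{eq:four}
\EE\norm Z^4\le3\big(\EE\norm Z^2\big)^2 .
\end{equation}
With the Cauchy--Schwarz inequality this gives $\EE\norm Y^2\le C_2\delta^2(\norm{\mu-\mu'}^2+\norm{U-U'}^2)$ for a universal $C_2$. The functions $1,u_1,\dots,u_d$ are orthonormal, and Stein's identity gives $\EE[Yu^\top]=SU-S'U'$. By Bessel's inequality,
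\[
\norm{\EE Y}^2+\norm{SU-S'U'}^2\le\EE\norm Y^2 .
\]
Now $(S-S')U=(SU-S'U')-S'(U-U')$, with $\opn{S'}\le3\delta$ and $\opn{U^{-1}}\le\sqrt2$. Also $\norm{U-U'}\le\sqrt2\norm{P-P'}$, because a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Thus $T$ is $K\delta$-Lipschitz for a universal $K\ge2$.

Since $K\delta\le1/4$, the map $T$ has a fixed point in $\cD$. It solves Eqn.~\eqref{eq:stat}, so it is $\hat\theta$, and $\|\hat P-I\|_{\mathrm{op}}\le3\delta$. The loss $\err(\Sigma)=\tr\big((\hat\Sigma\Sigma^{-1}-I)^2\big)$ is invariant under linear changes of variables. It therefore equals $\|\hat P^{-1/2}(P-\hat P)\hat P^{-1/2}\|^2$, which gives Eqn.~\eqref{eq:loss}.

For Eqn.~\eqref{eq:rho2}, changing the mean by $v$ changes $T_P$ by at most $\sqrt d\,\beta\norm v=\rho\norm v$. By the heat equation, the derivative of $T_P$ with respect to the covariance $P^{-1}$ in a symmetric direction $Z$ is $\frac12\EE\nabla^4h(x)[Z,\cdot,\cdot]$. If $\zeta_i$ are the eigenvalues of $Z$, its norm is at most $\frac12\sqrt d\,\beta^2\sum_i|\zeta_i|\le\frac12\rho^2\norm Z$. Finally, $\|P^{-1}-P'^{-1}\|\le4\norm{P-P'}$. \qed

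\section{Proofs of Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:weight}}

The function $g$ is even because $p$ is even. We use below that $\sqrt d/2\le\norm u\le2\sqrt d$ with probability at least $1/2$.

Consider first the weight \eqref{eq:w1}, and put $a=\epsilon/(\beta^2\Lambda)$. Then
\[
g(y)=a\left(\frac{\sin\big(\beta\norm y/(2p)\big)}{\norm y}\right)^{p}
\left(\frac d{\sqrt N}\norm y^{p-2}\ip{B,y^{\otimes2}}+\ip{G,y^{\otimes p}}\right).
\]
The middle factor is an entire function of $\norm y^2$. The last is a homogeneous polynomial of degree $p\ge4$. So $g$ is smooth and $\nabla^2g(0)=0$.

For a unit vector $v$ and complex $t$, we have $\big|\norm y^2+2t\ip{y,v}+t^2\big|\le(\norm y+|t|)^2$. Hence $t\mapsto g(y+tv)$ is entire of exponential type at most $\beta/2$. On the event \eqref{eq:event} it is bounded on $\RR$ by $a\Lambda=\epsilon/\beta^2$. Lemma~\ref{lem:bern} gives Eqn.~\eqref{eq:gder} for all $i\ge2$.

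From $x/2\le\sin x$ on $[0,1]$ and $|\sin x|\le|x|$, we obtain $\lambda\ge ca\rho^pd$ and $\lambda_0\le Ca\rho^p$. Since $p=s+2$ and $\beta^2=\rho^2/d$, it follows that $d\lambda_0\le C\lambda$ and $\lambda\ge c\epsilon\rho^sd^{3/2}$.

Consider now the weight \eqref{eq:w2}, written as $w(t)=a\chi(t/\sqrt d)$. Here $g$ vanishes near $0$, and $g(\sqrt d\,y)=a\chi(\norm y)\bar q(y)$. The derivatives of $\chi(\norm y)$ along unit-speed lines have bounds independent of $d$. By Leibniz's rule and \eqref{eq:event}, for $2\le i\le r$,
\[
\opn{\nabla^ig}\le Ca\Lambda(p/d)^{i/2}=Cc_0\epsilon\,\rho^{r-2}p^{(i-r)/2}d^{1-i/2}\le Cc_0\epsilon\,\beta^{i-2}.
\]
A small $c_0$ gives Eqn.~\eqref{eq:gder}. The support of $w$ gives $d\lambda_0\le16\lambda$. Also $\lambda\ge ad/8$, so $\lambda^2\ge c\epsilon^2\rho^{2(r-2)}d^3/(p^r\log p)$. This is the claimed bound, as $r=s+2$ and $p\le5m$.

In both cases Eqn.~\eqref{eq:gder} gives $\sigma I\preceq\nabla^2f\preceq3\sigma I$ and, for $3\le i\le r$,
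\[
\opn{\nabla^if}\le\alpha^{2-i}(2\sigma)^{i/2}2^{-i}\beta^{i-2}\le\sigma(\gamma/\sigma)^{i-2}.
\]
As $f$ is even, $\mu^*=0$. Hence $f\in\cF_r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first check that in both cases
\begin{equation}\label{eq:both}
\tr\Gamma\ge c/N,\qquad NM_\ell\le C .
\end{equation}
If $r\ge2m$, then $\ell=m+1$ depends only on $s$. The bound $N\le d^\ell$ and Eqn.~\eqref{eq:M} give $NM_\ell\le C$. When $NM_\ell\le1/16$, we use Lemma~\ref{lem:rank}(a). Otherwise $N\ge cd^\ell$, and Lemma~\ref{lem:rank}(b) gives
\[
\tr\Gamma\ge\eta\binom d\ell(d+2\ell)^{-2\ell}\ge cd^{-\ell}\ge c/N .
\]
If $r<2m$, put $x=d/(m+1)\ge133$. Then $N\le(ex)^{m+1}$ and $M_\ell\le(4/x)^{2(m+1)}$. So $NM_\ell\le(16e/x)^{m+1}\le1/16$, and Lemma~\ref{lem:rank}(a) applies.

Next let $S=\EE\nabla^2g(u)=\EE[g(u)(uu^\top-I)]$. Since $\norm u$ and $u/\norm u$ are independent,
\[
S=\lambda\,\EE_z[q(z)zz^\top]-\lambda_0\,\EE_z[q(z)]\,I .
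\]
The off-diagonal part of $S$ is $\lambda X$. Averaging over $B$ and $G$ gives
\begin{equation}\label{eq:S}
\EE\norm S^2\le2\lambda^2\Big(M_\ell+\frac{d^2M_2}N\Big)+2d\lambda_0^2\Big(M_{\ell-1}+\frac{d^2M_1}N\Big)\le\frac{C\lambda^2}N .
\end{equation}
The last step uses $d\lambda_0\le C\lambda$, $M_1=1/d$, $M_2\le3/d^2$, $M_{\ell-1}\le dM_\ell$ and Eqn.~\eqref{eq:both}.

On the event \eqref{eq:event}, the function $h$ is $\epsilon$-normal. Let $\theta_0=(0,I)$. Since $g$ is even, $T(\theta_0)=(0,I+S)$. Lemma~\ref{lem:contract} gives $\|\hat\theta-\theta_0\|\le\frac43\norm S$, and then
\begin{equation}\label{eq:lin}
\|\hat P-I-S\|\le\|T(\hat\theta)-T(\theta_0)\|\le2K\epsilon\norm S .
\end{equation}

Now run any algorithm on the random function \eqref{eq:hardf}, with its random seed fixed. Let $P=(2\sigma\Sigma)^{-1}$ be its output in the coordinates $y$, and let $\widetilde X$ be the off-diagonal part of $P/\lambda$. Given the observed values of $q$, the vector $X-\widetilde X$ is Gaussian with second moment at least $\tr\Gamma$. By Eqn.~\eqref{eq:four}, Eqn.~\eqref{eq:both} and the Paley--Zygmund inequality,
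\[
\|X-\widetilde X\|\ge c_3/\sqrt N
\]
with probability at least $1/12$. By Eqn.~\eqref{eq:S}, $\norm S\le C_3\lambda/\sqrt N$ with probability at least $0.99$. The constants $c_3,C_3$ depend only on $s$ and $\eta$, and not on $\epsilon$.

With probability at least $1/20$, these two events and \eqref{eq:event} all hold. In that case $f$ lies in $\cF_r$ and satisfies the promise, and Eqn.~\eqref{eq:lin} gives
\[
\|P-\hat P\|\ge\lambda\|X-\widetilde X\|-2K\epsilon\norm S\ge(c_3-2KC_3\epsilon)\frac\lambda{\sqrt N}.
\]
Choose $\epsilon=\min\{\rho_0,c_3/(4KC_3)\}$. By Eqn.~\eqref{eq:loss}, $\err(\Sigma)\ge c\lambda^2/N$ on this event. Averaging over the seed and over the prior conditioned on \eqref{eq:event}, we find an admissible $f$ with $\EE\,\err(\Sigma)\ge c\lambda^2/N$. The bound on $\lambda^2$ in Lemma~\ref{lem:weight} completes the proof. \qed

\section{Proofs of Sections~\ref{sec:alg} and \ref{sec:conv}}

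\subsection{Proof of Lemma~\ref{lem:normal}}

Suppose first that derivatives are exact. Take $x_1=-\nabla^2f(0)^{-1}\nabla f(0)$ and $H=\nabla^2f(x_1)$. The Lipschitz Hessian gives
\[
\norm{x_1-\mu^*}\le\frac\gamma{2\sigma}\norm{\mu^*}^2\le\norm{\mu^*},\qquad
\norm{\nabla f(x_1)}\le\frac\gamma2\norm{x_1}^2\le\frac{2\gamma\alpha^2d}\sigma .
\]
Hence $\norm{\nabla g(0)}\le2\rho\sqrt d$ and $\nabla^2g(0)=0$. With sufficiently fine finite differences, and after raising any eigenvalue of $H$ below $\sigma$ to $\sigma$, we still have $\norm{\nabla g(0)}\le3\rho\sqrt d$ and $\opn{\nabla^2g(0)}\le\rho$. Since $H\succeq\sigma I$,
\[
\opn{\nabla^ih}\le\alpha^{i-2}\sigma^{-i/2}\cdot\sigma(\gamma/\sigma)^{i-2}=\beta^{i-2}\qquad(3\le i\le r).
\]
In particular $\opn{\nabla^2g(y)}\le\rho+\beta\norm y$, so $h$ is $\rho$-normal. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}

The assumption $m>2s+4$ forces $r=s+2$ and $m>2r$. Let $V$ be the space of polynomials of degree at most $j=\lfloor m/2\rfloor$. Since $d/m\ge200$,
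\[
\dim V=\binom{d+j}j\le(3d/j)^j\le(6d/m)^{m/2}\le(d/m)^{3m/4}\le\binom dm^{3/4}.
\]
Let $F=\sum_iF_i$ be the Hermite expansion of $F$. Then
\[
\sum_ii(i-1)\cdots(i-r+1)\norm{F_i}_{L^2}^2=\EE\norm{\nabla^rF(u)}^2\le d^{r-1}2^r\beta^{2(r-2)}=2^rd\rho^{2s}.
\]
For $i>j$, the coefficient on the left is at least $(i/r)^r\ge(m/(2r))^r$. By Lemma~\ref{lem:dc}, $C\dim V$ queries give a polynomial $\tilde F$ whose residual $R=F-\tilde F$ has $\EE\norm R_{L^2}^2\le Cd\rho^{2s}/m^r$.

Let $\Psi(u)=(u,\,uu^\top-I)$. Then $(\EE\nabla F,\EE\nabla^2F)=\EE[F\Psi]$ and $\EE\norm\Psi^2=d(d+2)$. The term $\EE[\tilde F\Psi]$ needs no further queries. To estimate $\EE[R\Psi]$, draw $n$ independent points from the density $\norm\Psi^2/(d(d+2))$ with respect to $N(0,I_d)$, and average $d(d+2)R\Psi/\norm\Psi^2$ over them. Given $\tilde F$, each term is unbiased and has second moment $d(d+2)\norm R_{L^2}^2$. This gives the stated error. \qed

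\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemmas~\ref{lem:contract} and \ref{lem:normal}, $T$ is $K\rho$-Lipschitz on $\cD$, with $K\rho\le1/4$. Suppose that the estimates in the first loop have mean squared error at most $v/n$. Let $e_i$ be the root mean squared distance from $\theta$ to $\hat\theta$ before iteration $i$. Projection onto $\cD$ does not increase this distance, so $e_{i+1}\le K\rho\,e_i+\sqrt{v2^{-i}}$. Since $e_0\le2\sqrt d$,
\begin{equation}\label{eq:loop}
e_{\tau+1}\le2\sqrt d\,(K\rho)^{\tau+1}+2\sqrt{v2^{-\tau}} .
\end{equation}

\emph{Case $m>2s+4$.} Choose $\tau$ with $N/8\le2^\tau\le N/4$. The number of queries is at most $Cd^2+N/2+CN^{3/4}\log N\le N$. By Lemma~\ref{lem:ls} we may take $v=C\rho^{2s}d^3/m^{s+2}$. Since $N\ge\binom dm\ge200^m$, we have $\tau\ge s$ and $m^{s+2}\le CN$. Hence $(K\rho)^{\tau+1}\le(4K\rho)^s4^{-\tau}$, and the square of the first term in Eqn.~\eqref{eq:loop} is at most $C\rho^{2s}d/N^4\le Cv/N$. So $e_{\tau+1}^2\le Cv/N$, and Eqn.~\eqref{eq:loss} gives the result.

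\emph{Case $m\le2s+4$.} Now $m$ is bounded in terms of $s$. Put $n=2^\tau$ and $\xi=\sqrt{d/n}$. Let $e_\mu$ and $e_P$ be the root mean squared errors of the two parts of $\theta$. By Lemma~\ref{lem:taylor} and Eqn.~\eqref{eq:loop}, both are at most $C\xi$ after the first loop. By Lemmas~\ref{lem:contract} and \ref{lem:taylor}, an update of order $t$ of the mean or of the matrix gives, respectively,
\[
e_\mu^+\le C(\rho\,e_\mu+\rho\,e_P+\rho^t\xi),\qquad
e_P^+\le C(\rho\,e_\mu+\rho^{\min\{2,r-2\}}e_P+\rho^t\xi).
\]
We claim that pass $t$ of the second loop starts with
\[
e_\mu\le C\rho^{t-2}\xi,\qquad e_P\le C\rho^{t-1}\xi .
\]
This holds for $t=1$. If it holds for $t$, the two mean updates give $e_\mu\le C\rho^t\xi$. If $t<s$, then $r\ge4$, and the matrix update gives $e_P\le C\rho^{t+1}\xi$. This proves the claim for $t+2$. If $t=s$, the matrix update gives $e_P\le C\rho^s\xi$. The last pass has $t=s$ or $t=s-1$, so the output satisfies $e_P^2\le C\rho^{2s}d/n$.

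It remains to count queries. Normalization, the first loop and all the sampling in the second loop cost at most $C_4d^2n$, where $C_4$ depends only on $s$. Since $s\le2m-2$, the last matrix update has $J\le m$ in Lemma~\ref{lem:taylor}, and every other update of the second loop has $J\le m-1$. For $d\ge C$, their stencils cost at most
\[
\binom{d+1+m}m+Cd^{m-1}\le\Big(1+\frac\eta2\Big)\binom dm\le\Big(1-\frac\eta4\Big)N .
\]
Let $n$ be the largest power of two with $C_4d^2n\le\eta N/4$. It exists because $N\ge Cd^2$, and it satisfies $n\ge cN/d^2$. The algorithm then makes at most $N$ queries, and Eqn.~\eqref{eq:loss} gives $\EE\,\err(\Sigma)\le C\rho^{2s}d^3/N$. As $m^{s+2}\le C$ in this case, the proof is complete. \qed

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.39859(2027)]{es26}
A stochastic optimization perspective on evolution strategies. arXiv:2612.39859, 2027.

\bibitem[Bakhvalov(1959)]{bakhvalov}
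N.~S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in \emph{Journal of Complexity}, 31, 2015.

\bibitem[Boas(1954)]{boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Diao et~al.(2023)]{diao}
M.~Diao, K.~Balasubramanian, S.~Chewi, and A.~Salim. Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space. In \emph{ICML}, 2023.

\bibitem[Dolbeault and Cohen(2022)]{dolbeault}
M.~Dolbeault and A.~Cohen. Optimal pointwise sampling for $L^2$ approximation. \emph{Journal of Complexity}, 68, 2022.

\bibitem[Domke(2019)]{domke}
J.~Domke. Provable gradient variance guarantees for black-box variational inference. In \emph{NeurIPS}, 2019.

\bibitem[Ghorbani et~al.(2021)]{ghorbani}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.

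\bibitem[Hansen and Ostermeier(2001)]{hansen}
N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evolutionary Computation}, 9, 2001.

\bibitem[Hinrichs et~al.(2021)]{hinrichs}
A.~Hinrichs, D.~Krieg, E.~Novak, and J.~Vyb\'iral. Lower bounds for the error of quadrature formulas for Hilbert spaces. \emph{Journal of Complexity}, 65, 2021.

\bibitem[Katsevich and Rigollet(2024)]{katsevich}
A.~Katsevich and P.~Rigollet. On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics}, 52, 2024.

\bibitem[Kim et~al.(2026)]{kim}
K.~Kim, Q.~Fu, Y.-A. Ma, J.~R. Gardner, and T.~Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures--Wasserstein to parameter space. In \emph{ICML}, 2026. arXiv:2602.18718.

\bibitem[Miller et~al.(2017)]{miller}
A.~Miller, N.~Foti, A.~D'Amour, and R.~Adams. Reducing reparameterization gradient variance. In \emph{NeurIPS}, 2017.

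\bibitem[Nesterov and Spokoiny(2017)]{nesterov}
Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.

\bibitem[Opper and Archambeau(2009)]{opper}
M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Computation}, 21, 2009.

\bibitem[Park et~al.(2026)]{park}
J.~R. Park, U.~Jang, and Y.~Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

\bibitem[Portier and Segers(2019)]{portier}
F.~Portier and J.~Segers. Monte Carlo integration with a growing number of control variates. \emph{Journal of Applied Probability}, 56, 2019.

\bibitem[Salimans et~al.(2017)]{salimans}
T.~Salimans, J.~Ho, X.~Chen, S.~Sidor, and I.~Sutskever. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864, 2017.

\bibitem[Stroud(1971)]{stroud}
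A.~H. Stroud. \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.

\bibitem[Traub et~al.(1988)]{tww}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Vyb\'iral(2020)]{vybiral}
J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Advances in Mathematics}, 368, 2020.

\bibitem[Wierstra et~al.(2014)]{wierstra}
D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters, and J.~Schmidhuber. Natural evolution strategies. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem[Ye(2023)]{ye}
H.~Ye. Mirror natural evolution strategies. arXiv preprint, August 2023. An earlier version, with T.~Zhang, is arXiv:1910.11490.

\end{thebibliography}

\end{document}
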